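# The Last Iterate of Distributed Stochastic Mirror Descent With Local Constraint Sets Over Time-varying Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the last iterate of distributed stochastic mirror descent with a fixed step-size, a time-varying network, and a different constraint set for each agent. The sets are bounded, the objectives are convex and Lipschitz, and the noise is a bounded martingale difference sequence. We assume that disagreement is an exact penalty, but we assume no regularity of the intersection of the sets. For the Euclidean mirror map with step-size $T^{-1/2}$, in dimension $n\ge 3$ and on networks with mixing time $\tau$, the worst-case expected error after $T$ steps is**

$$T^{-1/2}\exp\Theta\Big(\min\big\{n\ln\tau+\sqrt{\ln\tau\,\ln T},\ \ln T\big\}\Big),$$

**provided that $\tau$ exceeds an absolute constant and $T\ge\tau^{30}$. With exact subgradients and $n\ge5$, the same formula holds without the square-root term. In a fixed dimension, noise therefore costs a factor that is $T^{o(1)}$ but exceeds every power of $\ln T$. The lower bounds use three agents and two weight matrices. The upper bounds extend to all fixed step-sizes, and to strongly convex mirror maps with Lipschitz Hessian and separately convex divergence.**

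***Index Terms*— Distributed convex optimization, mirror descent, time-varying network, local constraints, last iterate**

## I. Introduction

In many multi-agent problems the constraints are as private as the objectives. The agents then have to solve

$$\min\ F(x)=\frac1m\sum_{i=1}^m f_i(x)\qquad \text{s.t. } x\in X=\bigcap_{i=1}^m X_i, \tag{1}$$

where only agent $i$ knows the convex function $f_i$ and the convex set $X_i\subset\mathbb R^n$. The basic algorithm alternates a weighted average over the current neighbors with a local subgradient or mirror step [1]–[3].

Wang, Zhou and Hong [1] studied this algorithm with stochastic subgradients, fixed step-sizes and a time-varying network. Their goal was convergence at the rate $O(1/T)$ up to an error proportional to the step-size. Their bounds concern time averages, so they leave open how good the agents' current estimates are. Their Lemma 3.2 also uses that the mixed estimate of agent $i$ lies in $X_i$. This can fail when the sets differ, and we do not rely on it.

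With different sets, convergence was proved under an interior-point condition in [3], [4], and asymptotic results for mirror descent appear in [5]. Mai and Abed [6] obtained the rate $O(\ln T/\sqrt T)$ on a fixed graph under linear regularity of the sets. The regularity constant can be arbitrarily large, even for two lines in the plane.

For a single agent, the last iterate loses at most a logarithmic factor against the time average, and in high dimension this can happen [7]–[9]. The role of the dimension was raised in [10] and studied in [11]. Beretta et al. [12] settled it for constant step-sizes: with bounded noise, the best step-size gives the order $\sqrt{\ln T/(T\ln\ln T)}$ in every fixed dimension $n\ge2$. Wu et al. [13] proved last-iterate rates for the decentralized projected method in a setting where the disagreement is of the order of the step-size. With different sets, the disagreement is the main unknown.

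We determine the last-iterate error for problem (1), up to absolute constants in the exponent. The statements below are for bounded sets, Lipschitz objectives, bounded noise and an exact penalty, as specified in Section II.

- **Exact subgradients.** For every step-size $\eta$, the last iterate of the Euclidean method has error at most $(2\tau)^{O(n)}(1/(\eta T)+\eta)$. This is the order sought in [1], with no logarithm and no regularity constant (Theorem 3.1).
- **Stochastic subgradients.** Noise multiplies this bound by at most $\exp O(\sqrt{\ln(2\tau)\ln T})$. Both upper bounds extend to smooth mirror maps with separately convex divergence, with constants that depend on the map (Theorem 3.1).
- **Matching lower bounds.** For $\eta=T^{-1/2}$, large $\tau$ and $T\ge\tau^{30}$, both factors are necessary until the loss becomes polynomial in $T$ (Theorems 3.2–3.4). The factor $\exp\Omega(\sqrt{\ln\tau\ln T})$ already occurs for three agents in $\mathbb R^3$, only one of which has noise.

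Comparing the current iterate with earlier ones is the method of Shamir and Zhang [7]. Here that comparison loses a factor polynomial in $\tau$ each time it is used. We bound the number of such losses by a geometric lemma, whose last step is the trace–rank inequality used, for example, in [14]. The deterministic lower bound moves energy to small scales, in the spirit of counterexamples for non-autonomous evolution equations [15]. The stochastic lower bound works like a Brownian ratchet [16].

Section II states the assumptions. Section III gives the algorithm and proves the upper and lower bounds. Section IV lists what remains open.

## II. Preliminaries and Assumptions

### A. Graph Theory

At time $k$ the agents communicate with weights $W(k)=[w_{ij}^k]$, where $w_{ij}^k>0$ only if agent $i$ hears agent $j$.

*Assumption 2.1:* The matrices $W(k)$ are deterministic, nonnegative and doubly stochastic. For an integer $\tau\ge1$, called the mixing time, and all $k\ge0$,

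$$\big\|W(k+\tau)\cdots W(k+1)-\tfrac1m\mathbf 1\mathbf 1^\top\big\|\le\tfrac12$$

in the spectral norm.

The usual joint connectivity conditions, including that of [1], imply this assumption [2].

For tuples $v=(v_1,\dots,v_m)$ of points of $\mathbb R^n$ we use the inner product $\langle u,v\rangle=\frac1m\sum_i\langle u_i,v_i\rangle$ and its norm. We write $\bar v=\frac1m\sum_iv_i$ and $\Pi v=(v_i-\bar v)_i$, so that $\|\Pi v\|$ is the disagreement. A point of $\mathbb R^n$ is identified with the constant tuple.

### B. Convex Theory

We normalize the diameter and the Lipschitz constant.

*Assumption 2.2:* The sets $X_i$ are closed and convex, $X\ne\emptyset$, and all $X_i$ lie in a compact convex set $\Omega$ of diameter at most 1. Each $f_i$ is convex and 1-Lipschitz on $\mathbb R^n$.

The Bregman divergence of $\phi$ is $B(z,x)=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle$.

*Assumption 2.3:* The map $\phi$ is $C^2$ near $\Omega$. On $\Omega$, its Hessian is $M$-Lipschitz and satisfies $I\preceq\nabla^2\phi\preceq LI$. For each $z\in\Omega$, the function $B(z,\cdot)$ is convex on $\Omega$.

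The Euclidean map $\frac12\|x\|^2$ has $L=1$ and $M=0$. After rescaling, the entropy is covered on any compact convex part of the simplex that avoids the boundary. It is not covered on the whole simplex.

Let $x^*$ solve (1), and put $F^*=F(x^*)$ and $\mathbf X=X_1\times\dots\times X_m$. Define

$$\gamma=\max_{v\in\mathbf X}\big\{F^*-F(\bar v)-\|\Pi v\|\big\}\in[0,1].$$

We say that the penalty is *exact* if $\gamma=0$. If the consensus constraint has a Lagrange multiplier $u$, then $F(\bar v)\ge F^*-(1+\|u\|)\|\Pi v\|$ on $\mathbf X$. Dividing all $f_i$ by $1+\|u\|$ then makes the penalty exact. Our upper bounds are stated for every $\gamma$.

## III. Distributed Algorithm and Main Results

Algorithm 1 is the recursion of [1] with a common step-size, indexed so that the weighted step comes first.

> **Algorithm 1** Distributed Stochastic Mirror Descent
>
> **Input:** horizon $T$, step-size $\eta>0$, and points $v_i^0\in X_i$.
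>
> **For** $k=1,\dots,T$, each agent $i$ does the following.
>
> 1. Compute $x_i^k=\sum_jw_{ij}^kv_j^{k-1}$.
> 2. Receive $g_i^k\in\partial f_i(x_i^k)+\xi_i^k$.
> 3. Set $v_i^k=\arg\min_{v\in X_i}\{\eta\langle g_i^k,v\rangle+B(v,x_i^k)\}$.

*Assumption 3.1:* The noise satisfies $\|\xi_i^k\|\le1$ and has mean zero given the history before step $k$.

Put $y^k=\bar v^k$ and $d^k=\Pi v^k$. For $v\in\mathbf X$ define

$$\ell(v)=F(\bar v)-F^*+\|\Pi v\|+\gamma\ge0,\qquad E(v)=\|\Pi v\|^2+\eta\,\ell(v).$$

The number $E_k=E(v^k)$ controls both errors of interest:

$$\|d^k\|\le\sqrt{E_k},\qquad -\gamma-\sqrt{E_k}\le F(y^k)-F^*\le E_k/\eta. \tag{2}$$

Throughout, $K=1000L^2\tau^3$, and $C$ denotes an absolute constant whose value may change.

### A. Upper Bounds

Define

$$\zeta_k^2=\sum_{t\ge k}\|W(t)\cdots W(k+1)d^k\|^2,\qquad \Psi_k(p)=\frac1m\sum_iB(p,v_i^k)+\frac{\zeta_k^2}{40\tau^2},$$

where the term $t=k$ is $\|d^k\|^2$. Assumption 2.1 gives $\|d^k\|^2\le\zeta_k^2\le2\tau\|d^k\|^2$. Hence, for $p\in\Omega$,

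$$\tfrac12\|p-y^k\|^2\le\Psi_k(p)\le L\big(\|p-y^k\|^2+\|d^k\|^2\big)\le L. \tag{3}$$

The first lemma compares the iterate with an arbitrary locally feasible tuple.

*Lemma 3.1:* Let Assumptions 2.1–2.3 and 3.1 hold. On every sample path, for every $z\in\mathbf X$ with mean $p$,

$$\Psi_k(p)+\frac{E_k}K\le\Psi_{k-1}(p)+K\big(E(z)+\eta^2\big)-\eta\langle\bar\xi^k,y^{k-1}-p\rangle. \tag{4}$$

*Proof:* Let $e=v^k-x^k$. Optimality in the mirror step gives

$$\langle\nabla\phi(v^k)-\nabla\phi(x^k)+\eta g^k,\ v^k-z\rangle\le0.$$

Write $z=p+\Pi z$ and apply the three-point identity. Then use the convexity of $B(p,\cdot)$ and double stochasticity to obtain

$$\frac1m\sum_iB(p,v_i^k)\le\frac1m\sum_iB(p,v_i^{k-1})-\frac{\|e\|^2}2+L\|e\|\|\Pi z\|-\eta\langle g^k,v^k-z\rangle.$$

We have $v^k-z=(x^k-p)+(e-\Pi z)$ and $\|g^k\|\le2$. The mean of $x^k$ is $y^{k-1}$, and both $\|x^k-y^k\|$ and $\|\Pi x^k\|$ are at most $\|d^k\|+\|e\|$. Therefore

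$$\begin{aligned}\langle g^k,v^k-z\rangle-\langle\bar\xi^k,y^{k-1}-p\rangle&\ge F(y^k)-F(p)-4\|e\|-2\|d^k\|-2\|\Pi z\|\\&=\ell(v^k)-\ell(z)-4\|e\|-3\|d^k\|-\|\Pi z\|.\end{aligned}$$

Next, $d^k=W(k)d^{k-1}+\Pi e$, so

$$\zeta_k\le\sqrt{\zeta_{k-1}^2-\|d^{k-1}\|^2}+\sqrt{2\tau}\|e\|\le\Big(1-\frac1{4\tau}\Big)\zeta_{k-1}+\sqrt{2\tau}\|e\|.$$

By convexity of the square, $\zeta_k^2\le(1-\frac1{4\tau})\zeta_{k-1}^2+8\tau^2\|e\|^2$. Multiplying by $(1+\frac1{4\tau})/(40\tau^2)$ gives

$$\frac{\zeta_k^2}{40\tau^2}+\frac{\|d^k\|^2}{160\tau^3}\le\frac{\zeta_{k-1}^2}{40\tau^2}+\frac{\|e\|^2}4.$$

Add these estimates and use

$$L\|e\|\|\Pi z\|+4\eta\|e\|\le\tfrac14\|e\|^2+2L^2\|\Pi z\|^2+32\eta^2,$$

$$3\eta\|d^k\|\le\frac{\|d^k\|^2}{320\tau^3}+720\tau^3\eta^2,\qquad \eta\|\Pi z\|\le\|\Pi z\|^2+\eta^2.$$

This proves (4). ■

*Remark 3.1:* Taking $z=x^*$ in (4) gives $\frac1T\sum_k\mathbb EE_k\le KL/T+K^2(\eta^2+\eta\gamma)$. Time averages thus have the expected order, with no dependence on the dimension. The losses found below belong to the last iterate.

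Apart from noise, (4) says that a trajectory with large $E_k$ approaches every earlier point at which $E$ was much smaller. The next lemma limits how many such points there can be.

*Lemma 3.2:* There is an absolute constant $C_0\ge1$ with the following property. Let $N\ge2$, and let $p_1,\dots,p_N,q_1,\dots,q_{N+1}$ lie in an $n$-dimensional Euclidean space with norm $|\cdot|$. Suppose that

1. for each $i$, the distance $|p_i-q_j|$ is nonincreasing in $j$ for $i<j\le N+1$;
2. $|p_j-q_j|<|p_j-q_{N+1}|/N$ for each $j\le N$.

Then $N\le C_0n$.

*Proof:* Translate so that $q_{N+1}=0$. Put $r_j=\max_{l\ge j}|q_l|$ and $u_j=q_{j+1}-q_j$. Condition 2 gives

$$0<|p_j|\le2r_j,\qquad |q_j|\le\tfrac32|p_j|,\qquad |p_j-q_j|\le2r_j/N.$$

Condition 1 gives $|p_j|\le|p_j-q_{j+1}|$, and $|q_l|\le2|p_j-q_{j+1}|$ for $l>j$. Thus $r_j\le2|p_j-q_{j+1}|$ and

$$|u_j|\ge|p_j-q_{j+1}|-\tfrac12|p_j|\ge r_j/4. \tag{5}$$

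Split $\{1,\dots,N\}$ into consecutive blocks, where the block starting at $b$ contains all $j\ge b$ with $r_j>r_b/2$. For each starting index put $w_b=q_b/r_b$.

If $b<b'$ are starting indices, then $|p_b|\le|p_b-q_{b'}|$. This gives $2\langle p_b,q_{b'}\rangle\le r_{b'}^2$, and hence

$$\langle w_b,w_{b'}\rangle\le r_{b'}/r_b+2/N.$$

The same bound holds for $b=b'$. So the Gram matrix $\mathsf G$ of the $w_b$ is entrywise at most a symmetric nonnegative matrix $\mathsf A$ with row sums at most 5. By the Perron–Frobenius theorem and $\mathsf G\succeq0$,

$$\|\mathsf A-\mathsf G\|=\lambda_{\max}(\mathsf A-\mathsf G)\le\lambda_{\max}(\mathsf A)\le5.$$

Therefore $\|\mathsf G\|\le10$, which means that

$$\sum_b\langle x,w_b\rangle^2\le10|x|^2\quad\text{for all }x. \tag{6}$$

For $i<j\le N$ let $\Delta_{ij}=|p_i-q_j|^2-|p_i-q_{j+1}|^2\ge0$. These numbers telescope in $j$. Over a block starting at $b>i$, their sum is at most

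$$|p_i-q_b|^2-|p_i|^2\le r_b^2+2r_b|\langle p_i,w_b\rangle|.$$

Over the rest of the block containing $i$, their sum is at most $9r_i^2$. A sum of squares of nonnegative numbers is at most the square of their sum, so (6) gives

$$\sum_{j>i}\frac{\Delta_{ij}^2}{r_j^2}\le324r_i^2+4\sum_{b>i}\big(r_b+2|\langle p_i,w_b\rangle|\big)^2\le Cr_i^2. \tag{7}$$

For $j\ge i+2$ we have $2\langle p_{i+1}-p_i,u_j\rangle=\Delta_{i+1,j}-\Delta_{ij}$. Also $|p_{i+1}-p_i-u_i|\le4r_i/N$. With (5), this yields

$$\frac{|\langle u_i,u_j\rangle|}{|u_i||u_j|}\le\frac{8(\Delta_{ij}+\Delta_{i+1,j})}{r_ir_j}+\frac{16}N.$$

By (7), the Gram matrix of the unit vectors $u_j/|u_j|$ has squared Frobenius norm at most $CN$. Its trace is $N$ and its rank is at most $n$. The Cauchy–Schwarz inequality for its eigenvalues gives $N^2\le n\cdot CN$. ■

*Theorem 3.1:* (Last iterate) Let Assumptions 2.1–2.3 and 3.1 hold, and put $T_\eta=\min\{T,\lceil\eta^{-2}\rceil\}$. There is a number $A$ that depends only on $K$ and $M$, and equals 1 if $M=0$, such that the following hold.

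(a) If there is no noise, then

$$E_T\le AK^{Cn}\Big(\frac1T+\eta^2+\eta\gamma\Big).$$

(b) In general, for $0<\epsilon<1$, with probability at least $1-\epsilon$,

$$E_T\le AK^{Cn}e^{4\sqrt{\ln K\ln T_\eta}}\Big(\frac1T+\eta^2\ln\frac{3T_\eta}\epsilon+\eta\gamma\Big).$$

*Proof:* The starting tuple is arbitrary in $\mathbf X$, and $1/T_\eta\le1/T+\eta^2$. By conditioning on the first $T-T_\eta$ steps, we may assume that $T=T_\eta$.

*Step 1: the noise.* For $0\le a\le b\le T$ define

$$\omega(a)=\eta\sum_{k=a+1}^T\bar\xi^k,\qquad Z(a,b)=-\eta\sum_{k=a+1}^b\langle\bar\xi^k,y^{k-1}-y^a\rangle,\qquad R(a)=\max_{a\le k\le T}\|y^k-y^a\|.$$

Let $\Lambda=2\ln(3T/\epsilon)$. With probability at least $1-\epsilon$, for all $a<b\le T$,

$$\|\omega(a)\|^2\le\Lambda\eta^2(T-a),\qquad Z(a,b)\le K^{-3}R(a)^2+K^3\Lambda\eta^2(T-a). \tag{8}$$

For the first bound we use Pinelis' inequality [17]: a sum of $s$ martingale differences of Euclidean norm at most 1 has norm at least $r$ with probability at most $2e^{-r^2/(2s)}$. For the second, Hoeffding's lemma shows that

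$$\exp\Big(\nu Z(a,b)-\frac{\nu^2\eta^2}2\sum_{k=a+1}^b\|y^{k-1}-y^a\|^2\Big)$$

is a supermartingale in $b$. Apply the maximal inequality with $\nu=2/(K^3\eta^2(T-a))$, and take a union bound over $a$.

Without noise, (8) holds with $\Lambda=0$. From now on we fix a path satisfying (8). Summing (4) gives, for every $z\in\mathbf X$ with mean $p$,

$$\Psi_b(p)+\frac1K\sum_{k=a+1}^bE_k\le\Psi_a(p)+K(b-a)\big(E(z)+\eta^2\big)+Z(a,b)+\langle\omega(a)-\omega(b),p-y^a\rangle. \tag{9}$$

*Step 2: last visits to each level.* Put

$$N=\lfloor C_0n\rfloor+1,\qquad\vartheta=\frac1{K^6N},\qquad\delta_j=K^{4j}\vartheta^{-2}\Big(\frac1T+(1+\Lambda)\eta^2+\eta\gamma\Big).$$

Take $z=x^*$ and $b=T$ in (9). Using (3), (8) and $\operatorname{diam}\Omega\le1$, we get

$$\sum_{k=a+1}^TE_k\le2KL+\tfrac12\delta_0(T-a). \tag{10}$$

With $a=0$, this shows that $E_k\le\delta_0$ for some $k$.

If $E_T\le\delta_0$, we are done. Otherwise let $J$ be the largest index with $E_T>\delta_J$. Then $E_T\le K^{4(J+1)}\delta_0$, and it remains to bound $J$. For $0\le j\le J$, let $t_j$ be the last time $k\le T$ with $E_k\le\delta_j$, and set

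$$s_j=T-t_j\ge1,\qquad D_j=\delta_js_j,\qquad S_j=\sum_{k=t_j+1}^TE_k\ge D_j,\qquad p_j=y^{t_j},\qquad\omega_j=\omega(t_j).$$

Inequality (10) with $a=t_0$ gives $S_0\le4KL\le K^2$. With $z=v^{t_j}$ and $a=t_j$, the right side of (9) is at most $3KD_j+K^{-3}R(t_j)^2$. Hence

$$R(t_j)^2\le7KD_j,\qquad S_j\le4K^2D_j. \tag{11}$$

It follows that $D_{j+1}\le4K^2D_j$, and so $s_{j+1}\le s_j/K$. In turn, $S_j-S_{j+1}\ge D_j/2\ge S_j/(8K^2)$. Thus

$$s_j\ge K^{J-j},\qquad S_j\le K^2e^{-j/(8K^2)}. \tag{12}$$

Call $j$ *regular* if $s_j\ge\vartheta^{-2}$ and $M^2S_j\le\vartheta^2$. The regular indices form an interval. By (12), at most $N+13$ indices violate the first condition.

No index violates the second condition if $M=0$. If $M>0$, a violation implies $j<8K^2\ln(M^2K^{14}N^2)$. Since $16K^2\ln N\le N+16K^2\ln(16K^2)$, there are at most $N+A'$ such indices, where $A'$ depends only on $K$ and $M$. Set $A'=0$ when $M=0$.

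*Step 3: decreasing distances.* Suppose that there are regular indices, and let $j_*$ be the last one. Translate so that $p_{j_*}=0$. Subtract an affine function from $\phi$ so that $\phi(0)=0$ and $\nabla\phi(0)=0$; this does not change $B$. Let $H=\nabla^2\phi(0)$ and $|x|^2=\langle Hx,x\rangle$. For regular $j$ define

$$q_j=H^{-1}\Big(\frac1m\sum_i\nabla\phi(v_i^{t_j})-\omega_j\Big),\qquad\rho_j=\|\omega_j\|+L\sqrt{\delta_j}.$$

By (8), (11) and regularity,

$$\|\omega_j\|\le\vartheta\sqrt{D_j},\qquad\|d^{t_j}\|\le\sqrt{\delta_j}\le\vartheta\sqrt{D_j},\qquad\|p_j\|\le\sqrt{7KD_j},\qquad M\|p_j\|\le\sqrt{7K}\,\vartheta.$$

Taylor's formula gives $|p_j-q_j|\le\rho_j+\frac M2\|p_j\|^2$. Consequently,

$$|p_j-q_j|\le\rho_j+\frac{|p_j|}{2N},\qquad|p_j-q_j|\le4K\vartheta\sqrt{D_j}. \tag{13}$$

Expanding the divergence, we have for all $p\in\Omega$

$$\Psi_{t_j}(p)+\langle\omega_j,p\rangle=\phi(p)-\tfrac12|p|^2+\tfrac12|p-q_j|^2+\big[\Psi_{t_j}(0)-\tfrac12|q_j|^2\big]. \tag{14}$$

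The gradient of $B(0,\cdot)$ at $x$ is $\nabla^2\phi(x)x$. So the bracket has absolute value at most

$$L\|p_j\|\sqrt{\delta_j}+(L+1)\delta_j+\tfrac M3\|p_j\|^3+|p_j||p_j-q_j|+\tfrac12|p_j-q_j|^2\le K^2\vartheta D_j.$$

Now let $i<j<j_*$ be regular, and apply (9) with $z=v^{t_i}$, $a=t_j$ and $b=t_{j+1}$. Its terms satisfy

$$\frac1K\sum_{k=a+1}^bE_k\ge\frac{D_j}{2K},\qquad K(b-a)(\delta_i+\eta^2)\le\frac{2D_j}{K^3},\qquad Z(a,b)\le\frac{8D_j}{K^2},$$

and $|\langle\omega_j-\omega_{j+1},p_j\rangle|\le2\vartheta\sqrt{7K}D_j$. Hence the left side of (14), at $p=p_i$, decreases by at least $D_j/(3K)$ when $j$ is replaced by $j+1$. The two brackets contribute at most $5K^4\vartheta D_j$. We conclude that

$$|p_i-q_{j+1}|^2\le|p_i-q_j|^2-\frac{D_j}{2K}. \tag{15}$$

*Step 4: counting.* Call a regular index $j<j_*$ *good* if $|p_j-q_j|<|p_j-q_{j_*}|/N$, and *bad* otherwise. By (15) and Lemma 3.2, with $q_{j_*}$ as the final point, there are fewer than $N$ good indices.

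Let $j<j'$ be bad. We have $\delta_{j_*}\le\vartheta^2S_{j'}\le4K^2\vartheta^2D_{j'}$. Therefore $\rho_j$, $\rho_{j'}$ and $\rho_{j_*}$ are all at most

$$\rho=\eta\sqrt{\Lambda s_j}+2KL\vartheta\sqrt{D_{j'}}.$$

By (13), $|q_{j_*}|\le\rho$. For $l\in\{j,j'\}$, badness and (13) give $|p_l|\le N\rho+\frac12|p_l|+\rho$. So $|p_l|\le4N\rho$ and $|p_l-q_l|\le3\rho$. Now (15) yields

$$\frac{D_{j'}}{2K}\le|p_j-q_{j'}|^2\le121N^2\rho^2.$$

After the term containing $D_{j'}$ is absorbed into the left side,

$$\delta_{j'}s_{j'}\le968KN^2\Lambda\eta^2s_j. \tag{16}$$

If $\Lambda=0$, this is impossible, so there is at most one bad index. In general, (16) gives $s_{j'}\le K^{-4j'}s_j$. If there are $r$ bad indices, multiplying these inequalities gives $T\ge K^{2r(r-1)}$. Hence $r\le1+\sqrt{\ln T/\ln K}$.

Altogether,

$$J+1\le3N+15+A'+\sqrt{\ln T/\ln K},$$

where the last term is absent without noise. Substituting into $E_T\le K^{4(J+1)}\delta_0$ proves both claims with $A=K^{4A'}$. ■

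*Remark 3.2:* Let $\gamma=0$, and fix $n$, $\tau$ and $\phi$. By (2), part (a) gives $|F(y^T)-F^*|=O(1/(\eta T)+\eta)$. Without any constraint qualification we still have $\gamma\le1$, so part (a) bounds the disagreement by $O(T^{-1/2}+\sqrt\eta)$ for $\eta\le1$.

### B. Lower Bounds

In this subsection $\phi=\frac12\|x\|^2$, and $\tau\ge\tau_0$ for a sufficiently large absolute constant $\tau_0$. There are three agents, numbered $0,1,2$. We write a point as $(x,c)$, where $x=(x_1,x_2)$ is its *planar part* and the remaining coordinates $c$ form its *clock*.

The set $\Omega$ will be a box with lower corner 0. We take

$$X_1=\Omega\cap\{x_1=0\},\quad X_2=\Omega\cap\{x_2=0\},\qquad f_0=0,\quad f_1=x_1,\quad f_2=x_2.$$

The set $X_0\subset\Omega$ will be a polytope containing a point with $x=0$. Then $F\ge0=F^*$ on $\Omega$, so $\gamma=0$. If agent 0 has planar part $x$ at time $T$, then

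$$\min\{F(y^T)-F^*,\ \|d^T\|\}\ge(x_1+x_2)/9. \tag{17}$$

The projections remove the gradients of $f_1$ and $f_2$ exactly, so Algorithm 1 becomes

$$v^k=P_{\mathbf X}\big(W(k)v^{k-1}-\eta\xi^k\big).$$

We call a step *quiet* if $\xi^k=0$.

For even $j$, let $W_j$ be the symmetric stochastic matrix with weight $1/4$ on the edge $\{0,2\}$ and weight $1/\tau$ on the other two edges. For odd $j$, exchange agents 1 and 2. The eigenvalues are $1$, $1-3/\tau$ and $1/2-1/\tau$. Thus every sequence of these two matrices satisfies Assumption 2.1. The graph is always complete, so the network assumption of [1] holds as well.

Define

$$\alpha=\frac14+\frac1{2\tau},\qquad\beta=\frac1\tau+\frac1{\tau+4},\qquad\lambda=\frac14\sqrt{\alpha/\beta},$$

so that $\tau/128\le\lambda^2\le\tau/32$. Let $\|\cdot\|_2$ be the unnormalized Euclidean norm on triples, and put

$$U_j(v)=\frac12\sum_{i<l}[W_j]_{il}\|v_i-v_l\|^2,\qquad\sigma_j=\sqrt{U_j/\beta},\qquad\sigma=\min\{\sigma_0,\sigma_1\}.$$

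Given $h_0>0$, let $h_j=\lambda^jh_0$. For even $j\ge0$ put

$$a_j=h_j\Big(1,\frac1{4\lambda}\Big),\qquad|x|_j=\sqrt{(x_1^2+16\lambda^2x_2^2)/2}.$$

For odd $j$, exchange the two coordinates.

Under $W_j$, the point $a_j$ has lower energy than $a_{j-1}$, although it is $\lambda$ times farther from the origin. The earlier point $a_{j-2}$ has lower energy still. In both constructions the clock is used to put that earlier point out of reach.

*Lemma 3.3:* Consider triples in which agent 1 has $x_1=0$ and agent 2 has $x_2=0$.

(a) If $v_0=(x,c)$, then $\sigma_j(v)\ge|x|_j$. For each $(x,c)\in X_0$, equality holds for a tuple in $\mathbf X$ whose clocks all equal $c$. We call this tuple the *$j$-lift* of $(x,c)$. Its planar parts do not depend on $c$.

(b) We have $|a_j|_j=h_j$ and $|a_i|_j\le3\lambda h_i$. If $j\ge1$ and $x=\sum_{i\ge0}\mu_ia_i$ with $\mu_i\ge0$, then

$$|x|_j\ge h_j\Big(2\sum_{i\ge j-1}\mu_i-\mu_j\Big).$$

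(c) We have $\sigma_j\le6\lambda\sigma_{j-1}$. If $v_0$ and $z_0$ have clocks $c$ and $c'$, then $\|v-z\|_2\le2\|c-c'\|+6\sigma(v)+6\sigma(z)$.

(d) If $N\ge1$ quiet steps with $W_j$ lead from $v\in\mathbf X$ to $v'$, then for all $z\in\mathbf X$,

$$\sigma_j(v')^2\le\sigma_j(z)^2+\frac{\|v-z\|_2^2}{2\beta N},\qquad\|v'-v\|_2^2\le2\beta N\sigma_j(v)^2.$$

*Proof:* By symmetry, let $j$ be even.

(a) Minimizing $U_j$ over the free coordinates of agents 1 and 2 gives $\frac12(\beta x_1^2+\alpha x_2^2)=\beta|x|_j^2$. Each minimizing planar coordinate lies between 0 and the corresponding coordinate of $x$, and the minimizing clocks equal $c$.

(b) The first two claims follow by direct computation. For the third, use $|x|_j\ge(x_1+4\lambda x_2)/2$. This linear function is nonnegative at every $a_i$. It equals $h_j$ at $a_j$, and it is at least $2h_j$ at $a_i$ for $i\ge j-1$, $i\ne j$.

(c) Corresponding edge weights differ by a factor of at most $\tau/4\le32\lambda^2$, which gives the first claim. Since $\beta\le2/\tau$, any two agents in $v$ are within $2\sigma(v)$ of each other. So each is within $\sqrt{12}\,\sigma(v)$ of $(0,c)$. The same holds for $z$, and the second claim follows.

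(d) We have $W_jv=v-\nabla U_j(v)$, and $U_j$ is convex with 1-Lipschitz gradient in $\|\cdot\|_2$. We use the standard projected gradient inequality [18, Lemma 2.3]. For any closed convex set $\mathbf Y$, any $v$, any $z\in\mathbf Y$ and $v^+=P_{\mathbf Y}(W_jv)$, it states that

$$\|v^+-z\|_2^2\le\|v-z\|_2^2-2\big(U_j(v^+)-U_j(z)\big). \tag{18}$$

With $z=v\in\mathbf X$, this gives $\|v^+-v\|_2^2\le2(U_j(v)-U_j(v^+))$. In particular, $U_j$ is nonincreasing along quiet steps. Summing the two inequalities, and applying Cauchy–Schwarz to the second, proves (d). ■

In the first construction each new clock coordinate gains a factor $\lambda/2$.

*Theorem 3.2:* (Dimension) Let $\tau\ge\tau_0$, $1\le J\le n-3$ and $T\ge\lambda^{6J}$. There is a noise-free three-agent instance in $\mathbb R^n$ that satisfies Assumptions 2.1–2.3, has $\gamma=0$, and for every $\eta$ has

$$\min\{F(y^T)-F^*,\ \|d^T\|\}\ge\frac{(\lambda/2)^{J-1}}{18\sqrt T}.$$

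*Proof:* Let $b_j=\frac14\lambda^{-2j}$, and choose $h_0$ so that $h_1=(2\alpha T)^{-1/2}$. Then $h_1\ge T^{-1/2}$, and $h_j\le b_j$ for $j\le J$. Take $\Omega=[0,h_J]^2\times\prod_{j=0}^J[0,b_j]$, with any further coordinates equal to zero. Let $X_0$ consist of the points

$$\Big(\sum_{j=0}^J(\pi_j-\pi_{j+1})a_j,\ b_0\pi_0,\dots,b_J\pi_J\Big),\qquad1\ge\pi_0\ge\dots\ge\pi_J\ge\pi_{J+1}=0.$$

Start from the 0-lift of the point with $\pi_0=1$ and $\pi_1=0$.

Phase $j=1,\dots,J$ consists of $N_j$ steps with $W_j$. For $j\ge2$ take $N_j=\lceil\lambda b_j^2/(2\beta h_j^2)\rceil$, and give the remaining steps to phase 1. Since $2\beta Th_1^2/b_1^2=\lambda^2$, we have $N_1\ge T/2$ and

$$\lambda\le2\beta N_jh_j^2/b_j^2\le\lambda^2\qquad(1\le j\le J). \tag{19}$$

We claim that at the end of phase $j$, the state $v$ and the parameters of agent 0 satisfy

$$\pi_j\ge2^{-j},\qquad\sum_{i<j}\pi_ih_i\le\frac{\pi_jh_j}{30},\qquad\sigma_j(v)\le3\pi_jh_j. \tag{20}$$

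This holds initially with $j=0$. Assume it for $j-1$, and write $\pi=\pi_{j-1}$. Let $z$ be the $j$-lift of the point obtained by replacing $\pi_j$ with $\pi$ and all later parameters with 0. Lemma 3.3(b) and (c) give

$$\sigma_j(z)\le1.1\pi h_j,\qquad\sigma_j(v)\le18\pi h_j,\qquad\|v-z\|_2\le120\pi b_j.$$

Denote values at the end of phase $j$ by primes. For large $\lambda$, Lemma 3.3(d) and (19) give

$$\sigma_j(v')\le1.2\pi h_j,\qquad\|v'-v\|_2\le18\lambda\pi b_j\le\pi b_{j-1}/10.$$

So each $\pi_i$ with $i<j$ changes by at most $\pi/10$. By Lemma 3.3(a) and (b),

$$\pi_j'\ge2\pi_{j-1}'-\sigma_j(v')/h_j\ge0.6\pi.$$

This gives the first and third parts of (20). The second follows from

$$\sum_{i<j}\pi_i'h_i\le2\pi h_{j-1}\le4\pi_j'h_j/\lambda.$$

At time $T$, agent 0 has $x_1+x_2\ge\pi_Jh_J\ge2^{-J}\lambda^{J-1}T^{-1/2}$. Now apply (17). ■

Without noise, Theorem 3.1(a) rules out an unlimited number of such gains in a fixed dimension. With noise, a single clock coordinate can be used repeatedly. Switching the network supplies the energy, and the noise moves the clock so that the gain cannot be undone.

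*Theorem 3.3:* (Noise) Let $\tau\ge\tau_0$, let $P\ge1$ be an integer, and let $T\ge\lambda^{60P^2}$ and $\eta=T^{-1/2}$. There is a three-agent instance in $\mathbb R^3$ that satisfies Assumptions 2.1–2.3 and 3.1, has $\gamma=0$, and with probability at least $1/2$ has

$$\min\{F(y^T)-F^*,\ \|d^T\|\}\ge\frac{\lambda^P}{18\sqrt T}.$$

Only agent 1 has noise. At each step, depending on the past, that noise is either zero or a fair sign in the clock coordinate.

*Proof:* *Step 1: the set.* Put

$$\Gamma=\lambda^{4P},\qquad J=5P,\qquad h_0=\eta/\Gamma,\qquad a_{-1}=0,\qquad c_j=\tfrac12\Gamma^{-j-1}.$$

Then $h_J=\lambda^P\eta$. Take

$$\Omega=[0,h_J]^2\times[0,\tfrac12],\qquad X_0=\operatorname{conv}\bigcup_{j=-1}^J\{a_j\}\times[c_j,\tfrac12].$$

Every $(x,c)\in X_0$ has convex weights $\mu_i$ with $x=\sum_i\mu_ia_i$ and $c\ge\sum_i\mu_ic_i$. Hence

$$\sum_{i\le j}\mu_i\le c/c_j. \tag{21}$$

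With Lemma 3.3(b), this gives

$$h_j^2-|x|_j^2\le2h_j^2\min\{1,c/c_{j-2}\}\qquad(1\le j\le J). \tag{22}$$

*Step 2: the network.* There is one stage for each $b=\Gamma^{-1},\Gamma^{-1}/2,\Gamma^{-1}/4,\dots$ with $b\ge100c_J$, taken in this order. With $Y=6J\log_2\Gamma$, there are at most $Y/6$ stages.

Stage $b$ lasts $2N_b$ steps, where $N_b=\lceil9Y^2b^2/\eta^2\rceil$. It uses $W_j$, where $j$ is the least index with $c_j\le b/100$. Thus $1\le j\le J$ and $c_{j-2}>\Gamma b/100$.

We have $b\ge50\lambda^{-24P^2}$ and $\eta\le\lambda^{-30P^2}$. For large $\tau_0$, uniformly in $P$ and $b$,

$$2000Y^3\le\lambda^{2P},\qquad\max\{h_J,\tau\eta\}\le10^{-4}b,\qquad\beta\le\tfrac1{800},\qquad2N_b\le20Y^2b^2/\eta^2. \tag{23}$$

The stages therefore take at most $27Y^2T/\Gamma^2\le T$ steps in total. Place them at the end of the run. Before them, use quiet steps with $W_0$, starting from the 0-lift of $(a_0,c_0)$.

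Call a state $v$ *ready for $b$* if the clock of agent 0 is at most $b$ and $\sigma(v)\le2h_J$. During the initial steps, $\sigma_0$ stays at most $h_0$. By Lemma 3.3(d), the state moves by at most $\sqrt{2\beta T}\,h_0\le c_0$. So it is ready for the first stage.

We show that a stage that starts ready for $b$ ends ready for $b/2$ with conditional probability at least $1-3/Y$. A stage that does not start ready uses no noise.

*Step 3: the noise.* Count time from the start of the stage. Let $w^0\le b$ be the larger of $c_j$ and the clock of agent 0. Define a triple of reference clocks by

$$\chi^0=w^0\mathbf 1,\qquad\chi^k=W_j\chi^{k-1}-\eta\xi^k,$$

and let $w^k$ be its mean. Agent 1 receives a fair sign as long as $w^{k-1}\in(b/4,Yb)$ and $k\le N_b$. All other steps are quiet.

Then $w^k$ is a stopped simple random walk with steps $\pm\eta/3$, and $\|\chi^k-w^k\mathbf 1\|_2\le\tau\eta/3$. By (23), all entries of $\chi^k$ lie in $[c_j,\frac12]$, and $0\le w^k\le2Yb$.

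The walk reaches $Yb$ with probability at most $1/Y$. Its second moment is at most $2Yb^2$, so its expected number of steps is at most $18Yb^2/\eta^2$. By Markov's inequality, it is still inside the interval after $N_b$ steps with probability at most $2/Y$. Hence

$$\Pr\big(w^{N_b}\le b/4\big)\ge1-3/Y. \tag{24}$$

*Step 4: the agents follow the reference clocks.* Let $z^k\in\mathbf X$ have the planar parts of the $j$-lift of $(a_j,c_j)$ and the clocks $\chi^k$. By Lemma 3.3(c) and (23),

$$\|v^0-z^0\|_2\le2c_j+18h_J\le b/40.$$

Regard $\chi^k$ as a tuple with zero planar parts. Then

$$v^k-\chi^k=P_{\mathbf X-\chi^k}\big(W_j(v^{k-1}-\chi^{k-1})\big),$$

while $z^k-\chi^k$ does not depend on $k$. Let $(x,c)$ be the point of agent 0 at time $k$. Inequality (18), Lemma 3.3(a) and (22) give

$$\|v^k-z^k\|_2^2\le\|v^{k-1}-z^{k-1}\|_2^2+4\beta h_J^2\min\{1,c/c_{j-2}\}. \tag{25}$$

Suppose that $\|v^t-z^t\|_2\le b/8$ for all $t<k$. Then (25) first gives $\|v^k-z^k\|_2\le b/2$, so $c\le2Yb$. The last term of (25) is therefore at most

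$$800\beta Yh_J^2/\Gamma\le Y\eta^2\lambda^{-2P}.$$

The same bound applies to the earlier steps. By (23), the sum of at most $2N_b$ such terms is at most $b^2/100$. Since $1/1600+1/100<1/64$, induction gives $\|v^k-z^k\|_2\le b/8$ throughout the stage.

On the event in (24), the final clock of agent 0 is thus at most $b/4+\tau\eta+b/8\le b/2$. The last $N_b$ steps are quiet. Applying Lemma 3.3(d) to them, with the $j$-lift of $(a_j,w^{N_b})$, gives

$$\sigma_j(v^{2N_b})^2\le h_j^2+\frac{b^2}{32\beta N_b}\le h_J^2+2\lambda^2\eta^2\le3h_J^2.$$

So the state is ready for $b/2$.

All stages succeed with probability at least $1/2$. In that case the final clock of agent 0 is at most $100c_J\le c_{J-1}/2$. By (21), $\mu_J\ge1/2$, so $x_1+x_2\ge h_J/2$. Now apply (17). ■

### C. The Worst-Case Error

Let $\eta=T^{-1/2}$ and $\phi=\frac12\|x\|^2$. Define

$$\mathcal L(n,\tau,T)=\sup\ \sqrt T\;\mathbb E\,|F(y^T)-F^*|.$$

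The supremum is over all $m$, all starting points, and all instances in $\mathbb R^n$ that satisfy Assumptions 2.1, 2.2 and 3.1 with $\gamma=0$. Define $\mathcal L_0$ in the same way for instances without noise.

*Theorem 3.4:* (Matching bounds) Let $\tau\ge\tau_0$ and $T\ge\tau^{30}$. Up to absolute constant factors,

$$\ln\mathcal L\asymp\min\big\{n\ln\tau+\sqrt{\ln\tau\ln T},\ \ln T\big\}\qquad(n\ge3),$$

$$\ln\mathcal L_0\asymp\min\{n\ln\tau,\ \ln T\}\qquad(n\ge5).$$

The same estimates hold with $\|d^T\|$ in place of $|F(y^T)-F^*|$.

*Proof:* Both errors are at most 1, which gives the upper bound $\ln T$. The other upper bounds follow from (2) and Theorem 3.1 with $\epsilon=1/T$, since $\ln K\asymp\ln\tau$.

For the lower bounds, note that $\ln\lambda\asymp\ln\tau$ and $T\ge\lambda^{60}$. For $n\ge5$, apply Theorem 3.2 with

$$J=\min\Big\{n-3,\ \Big\lfloor\frac{\ln T}{6\ln\lambda}\Big\rfloor\Big\}\ge2.$$

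This proves the lower bound for $\mathcal L_0$, which also applies to $\mathcal L\ge\mathcal L_0$.

For $n\ge3$, apply Theorem 3.3 with $P=\lfloor\sqrt{\ln T/(60\ln\lambda)}\rfloor\ge1$, padding with zero coordinates. It shows that $\ln\mathcal L$ is at least a constant times $\sqrt{\ln\tau\ln T}$. For $n=3,4$, this term dominates $n\ln\tau$. For $n\ge5$, take the larger of the two lower bounds. ■

## IV. Conclusions

For fixed-step distributed mirror descent with local constraint sets, the last iterate can be much worse than the time average. In the Euclidean setting of Theorem 3.4, the dimension costs a factor $\tau^{\Theta(n)}$ and the noise costs a factor $\exp\Theta(\sqrt{\ln\tau\ln T})$, until the loss becomes polynomial in $T$. For a fixed $\tau\ge\tau_0$, the worst-case error is $T^{-1/2+o(1)}$ exactly when $n=o(\ln T)$.

The results have several limits. The constants in the exponents do not match. The hard instances depend on the horizon, and their noise is not independent and identically distributed. We have not determined the worst case for such noise, in the smallest dimensions, or for mixing times below $\tau_0$. The entropy on the whole simplex lies outside our upper bound.
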